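# Lower Bounds on the Size of Linear and Conic Programs for Pairwise Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear program (LP) for ranking $n$ points with a weighted pairwise hinge loss has one constraint for each positive–negative pair. We ask how much any reformulation can save. With equal weights, $O(n\log n)$ inequalities suffice. We prove that this is exceptional. Suppose that the two classes have equal size and the pair weights are drawn uniformly from $\{0,1\}$, or from $\{1,2\}$. With high probability, every linear, second-order cone or semidefinite program that reproduces the loss to within $n^{-5}$ on a unit cube needs a cone of dimension $\Omega(n^{3/2}/\sqrt{\log n})$. For almost all real weights, we prove a bound of $\Omega(n^{3/2})$ for exact formulations over any semialgebraic cone fixed in advance, under standard regularity conditions. As a consequence of the first argument, the graphic zonotope of almost every graph has extension complexity $\Omega(n^{3/2}/\sqrt{\log n})$. Ordinary counting stops at about $n$. We pass this limit by first restricting the formulation to a face on which it is sparse. We do not know whether the exponent $3/2$ is tight.

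**Keywords:** ranking, large-scale linear programming, extended formulations, conic optimization, graphic zonotopes

## 1 Introduction

We study the size of the following LP, which is the core of the ranking method of Ataman et al. (2006):

$$
\begin{aligned}
\min_{\alpha,\xi\ge 0}\quad & \sum_{l}\alpha_l+C\sum_{i\in X^+,\,j\in X^-}w_{ij}\,\xi_{ij}\\
\text{s.t.}\quad & \sigma_i-\sigma_j\ge 1-\xi_{ij}\qquad (i\in X^+,\ j\in X^-),\\
&\sigma=G\,\mathrm{Diag}(y)\,\alpha .
\end{aligned}
\tag{LPR}
$$

The labels $y\in\{\pm1\}^n$ divide $n$ training points into classes $X^+$ and $X^-$. The remaining data are the kernel matrix $G$, the constant $C>0$ and the pair weights $w_{ij}\ge0$.

The number of pairs is quadratic in $n$. Chen and Burer (2011) report instances with fewer than a thousand points that exhaust the memory available to a commercial solver, and they develop a smoothing method in response. Their work leaves a prior question open. Is the large size inherent in the ranking loss, or would better auxiliary variables, or a more expressive cone, remove it?

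There is reason to hope for a small formulation. Goemans (2015) used sorting networks to describe the permutahedron with $O(n\log n)$ inequalities. A short adaptation, given in Section 5, does the same for (LPR) with equal weights. We prove that nothing similar exists for typical weights.

It is convenient to allow any set $\mathcal P$ of $m\ge1$ ordered pairs of distinct points, containing at most one of $(i,j)$ and $(j,i)$. Let $\Delta$ be the largest number of pairs that share a point, and define

$$
F_w(x):=\sum_{(i,j)\in\mathcal P}w_{ij}\,(x_j-x_i)^+ . \tag{1}
$$

The loss in (LPR) is (1) with $\mathcal P=X^+\times X^-$, where $x_i=\sigma_i-1$ on $X^+$ and $x_j=\sigma_j$ on $X^-$. The *size* of a conic formulation of $F_w$ is $n$ plus the dimension of its cone. For an LP, this is $n$ plus the number of inequalities. Equations and free variables cost nothing, and the coefficients may be dense and depend arbitrarily on $w$. We prove two lower bounds.

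(i) Let the weights be independent and uniform on a set of $q\ge2$ integers in $[0,n]$, where $n\ge11$. With probability at least $1-q^{-m/4}$, every linear, second-order cone or semidefinite formulation that is accurate to $n^{-5}$ on $[0,1]^n$ has size
$$\Omega\Big(\frac{m}{\sqrt\Delta}\sqrt{\frac{\log q}{\log n}}\Big)\qquad\text{(Theorem 3.3.1).}$$

(ii) Fix any closed convex semialgebraic cone. For almost every positive real $w$, no exact formulation over that cone that satisfies the usual attainment and Slater conditions has size below $m/(4\sqrt\Delta)$ (Theorem 4.0.1).

For classes of equal size, $m/\sqrt\Delta$ has order $n^{3/2}$.

The function (1) is the support function of a graphic zonotope, and the closest earlier work concerns the extension complexity of these polytopes. Brugger (2019) records the upper bound $2m$ and two obstacles to lower bounds. First, all positive weightings of the complete graph give polytopes combinatorially equivalent to the permutahedron, so no combinatorial method can prove more than $\Omega(n\log n)$ for them. Second, the hyperplane separation bound for their canonical slack matrices is at most $4$. We know of no published lower bound of the form $n^{1+c}$, with $c>0$, for graphic zonotopes.

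Counting is the other standard approach. A formulation of size $D$ has about $D^2$ coefficients, and these determine $w$. This reasoning is used for discrete families by Rothvoß (2013) and Briët et al. (2015), and for generic polygons by Fiorini et al. (2012). Here it gives only $D^2\gtrsim m$, which is no better than the dimension bound.

We gain by counting on a face. Take an LP for balanced classes and a chain of sets that grows by one pair at a time. The loss is linear on the cone spanned by the indicator vectors of the chain. Near the interior of this cone, an inequality that is slack at some point of the chain can be ignored. Each inequality is removed in this way at most once. After a suitable chain, therefore, every remaining pair involves only $O(D/n)$ of the surviving inequalities. About $D$ of the resulting sparse vectors span all the others. Hence $O(D^2/n)$ numbers determine half of the weights, and $D^2/n\gtrsim n^2$.

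Several ingredients are borrowed. Rounding a basis of maximum volume comes from Rothvoß (2013). Chains of faces underlie the linear bound on semidefinite rank of Gouveia, Robinson and Thomas (2013). Our log-determinant potential is familiar from online learning (Abbasi-Yadkori et al., 2011). Combining restrictions with counting is analogous to the formula-size argument of Andreev (1987).

Section 2 defines the formulations that we consider. Section 3 proves (i), and Section 4 proves (ii). Section 5 applies both results to (LPR) and to graphic zonotopes, and gives upper bounds for comparison.

## 2 Conic Models of the Ranking Loss

### 2.1 Notation and terminology

For $Z\subseteq[n]:=\{1,\dots,n\}$, let $\mathbf 1_Z$ be its indicator vector, and put $f(Z):=F_w(\mathbf 1_Z)$. We also regard a pair $e\in\mathcal P$ as a two-element set. A *prefix* of an ordering $\pi$ of $[n]$ is the set of its first $k$ entries, for some $k$. Vector norms are Euclidean and matrix norms are spectral. We often use $m\le n\Delta/2\le n^2/2$.

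Let $\mathcal K\subseteq\mathbb R^r$ be a closed convex cone. A *model* over $\mathcal K$ is an affine subspace $\mathcal M\subseteq\mathbb R^n\times\mathbb R\times\mathbb R^r$. Its *size* is $n+r$, and its value function is

$$
g(x):=\inf\{\tau:\ (x,\tau,Y)\in\mathcal M,\ Y\in\mathcal K\}. \tag{2}
$$

Free variables are covered, since projecting them out leaves an affine subspace. The model is *exact* if $g=F_w$ on $\mathbb R^n$. It is *$\epsilon$-accurate* if $|g-F_w|\le\epsilon$ on $[0,1]^n$.

A model is *semidefinite* if $\mathcal K$ consists of the positive semidefinite block-diagonal matrices with given block orders $d_1,d_2,\dots$. Then $r=\sum_p d_p(d_p+1)/2$. An LP with $r$ inequalities has $r$ blocks of order one. A second-order cone of dimension $d$ can be represented by at most $d$ blocks of order two (Ben-Tal and Nemirovski, 2001). Lower bounds for semidefinite models thus apply to second-order cone programs with a loss of at most a factor of three.

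### 2.2 Two basic tools

For an ordering $\pi$, define the linear function

$$
\ell_\pi(x):=\sum_{(i,j)\in\mathcal P:\ j\text{ precedes }i\text{ in }\pi}w_{ij}\,(x_j-x_i).
$$

**Lemma 2.2.1.** *The following statements hold.*

*(a) $\ell_\pi\le F_w$ on $\mathbb R^n$, with equality at $\mathbf 1_Z$ for every prefix $Z$ of $\pi$.*

*(b) $f(Z)-\ell_\pi(\mathbf 1_Z)\le\sum_e w_e$ for every $Z$.*

*(c) If $e=(i,j)\in\mathcal P$ is disjoint from $S$, then*
$$
w_e=f(S\cup\{i\})+f(S\cup\{j\})-f(S)-f(S\cup e). \tag{3}
$$

*Proof.* Each pair contributes $w_e(x_v-x_u)^+$ to $F_w(x)-\ell_\pi(x)$, where $u$ is its earlier point in $\pi$ and $v$ its later point. This gives (a) and (b). For $z=\mathbf 1_Z$ we have $f(Z)=\sum w_{ij}z_j(1-z_i)$, and a mixed second difference gives (c). □

The next lemma is standard.

**Lemma 2.2.2.** *A finite family of vectors in a space of dimension $s$ has a subfamily of at most $s$ members such that every member of the family is a linear combination of them with coefficients in $[-1,1]$.*

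*Proof.* Among the bases of the span that are drawn from the family, choose one with the largest absolute determinant. Apply Cramer's rule. □

We call such a subfamily a *spanner*.

## 3 Counting on a Face

Throughout this section, $n\ge11$, the weights are integers in $[0,n]$, and

$$\epsilon:=n^{-5},\qquad \delta:=n^{-9}.$$

We fix an $\epsilon$-accurate semidefinite model of size at most $D$, where $n\le D\le n^2/2$. Our goal is to extract from it a short description of $w$.

### 3.1 Reformulation

For each $Z\subseteq[n]$, choose $(\mathbf 1_Z,\tau_Z,Y_Z)\in\mathcal M$ with $Y_Z\succeq0$ and $|\tau_Z-f(Z)|\le2\epsilon$. The following lemma is all that we retain of the model. Its coefficients may be negative.

**Lemma 3.1.1.** *Suppose that real numbers $\mu_Z$ satisfy*
$$
h:=\sum_Z\mu_Z>0,\qquad x:=\sum_Z\mu_Z\mathbf 1_Z\in[0,h]^n,\qquad \sum_Z\mu_ZY_Z\succeq0 .
$$
*Then $\sum_Z\mu_Zf(Z)\ge F_w(x)-3\epsilon\sum_Z|\mu_Z|$.*

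*Proof.* The affine combination of the chosen points with coefficients $\mu_Z/h$ is feasible in (2). Since $F_w$ is positively homogeneous,
$$\sum_Z\mu_Z\tau_Z\ge h\,g(x/h)\ge F_w(x)-\epsilon h.$$
Now replace each $\tau_Z$ by $f(Z)$, and use $h\le\sum_Z|\mu_Z|$. □

Next we normalize the matrices. Let $Y_{T_1},\dots,Y_{T_{s_0}}$ be a spanner of $\{Y_Z\}$, with $s_0\le D$, and put $Y^*:=\sum_lY_{T_l}$. Then $0\preceq Y_Z\preceq Y^*$ for all $Z$. In each block, restrict to the range of $Y^*$ and apply a congruence that sends $Y^*$ to the identity. This does not increase the block orders. It also does not change which linear combinations of the $Y_Z$ are positive semidefinite, so Lemma 3.1.1 remains valid. We may therefore assume

$$
\sum_{l=1}^{s_0}Y_{T_l}=I,\qquad 0\preceq Y_Z\preceq I\quad\text{for all }Z. \tag{4}
$$

Note that $\sum_pd_p^2\le2D$. In particular, $d_p\le n$.

### 3.2 Choosing the face

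For a positive semidefinite block-diagonal matrix $B$, define

$$
\kappa(B):=\sum_p d_p\cdot\#\{\text{eigenvalues of the block }B^{(p)}\text{ that exceed }n\}.
$$

This is the number of entries needed to write down the eigenvectors of the large eigenvalues. For an LP, it counts the large coordinates. Put

$$\theta:=80D\Delta/m,$$

and note that $\theta\ge1$. We grow a chain of sets greedily.

**Algorithm 1** CHAIN

1. Set $k=0$, $S_0=\emptyset$ and $R_0=\delta I$.
2. Look for a pair $e\in\mathcal P$, disjoint from $S_k$, with $\kappa\big(R_k^{-1/2}Y_{S_k\cup e}R_k^{-1/2}\big)>\theta$. If there is none, stop.
3. Set $S_{k+1}=S_k\cup e$ and $R_{k+1}=R_k+Y_{S_{k+1}}$. Increase $k$ by one and return to step 2.

The algorithm stops with $k\le n/2$. Let $S:=S_k$ and $R:=R_k$ be the final values. Let $\mathcal P'$ be the set of pairs disjoint from $S$, and put

$$B_e:=R^{-1/2}Y_{S\cup e}R^{-1/2}\qquad(e\in\mathcal P').$$

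**Lemma 3.2.1.** *We have $|\mathcal P'|\ge m/2$, and $\kappa(B_e)\le\theta$ for all $e\in\mathcal P'$.*

*Proof.* The second claim is the stopping condition. For the first, let $\Phi(Q):=\sum_pd_p\log\det Q^{(p)}$. If $B=R_t^{-1/2}Y_{S_{t+1}}R_t^{-1/2}$, then

$$
\Phi(R_{t+1})-\Phi(R_t)=\sum_pd_p\log\det\big(I+B^{(p)}\big)\ge\kappa(B)\log n>\theta\log n .
$$

By (4), $R_k\preceq(\delta+k)I\preceq nI$. Hence

$$
\Phi(R_k)-\Phi(R_0)\le\sum_pd_p^2\,\log(n/\delta)\le20D\log n .
$$

It follows that $k\le20D/\theta=m/(4\Delta)$. The $2k$ points of $S$ meet at most $2k\Delta\le m/2$ pairs. □

**Lemma 3.2.2.** *For each $e\in\mathcal P'$ there is a symmetric matrix $\tilde B_e$ with $\|B_e-\tilde B_e\|\le2n$ that is specified, given the block orders, by $O(\theta)$ integers of absolute value at most $n^{11}$.*

*Proof.* Write the spectral decomposition of each block of $B_e$ as a sum of terms $uu^T$. Discard the terms with $\|u\|^2\le n$. The discarded matrix has norm at most $n$. Each remaining vector lies in one block, and together these vectors have $\kappa(B_e)\le\theta$ entries.

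Since $B_e\preceq R^{-1}\preceq n^9I$, each vector has $\|u\|\le n^{9/2}$. Round its entries toward zero to multiples of $n^{-6}$, and call the result $\tilde u$. Then $\|u-\tilde u\|\le n^{-11/2}$, so

$$\|uu^T-\tilde u\tilde u^T\|\le2\|u\|\,\|u-\tilde u\|\le2/n.$$

A block has at most $n$ terms. The sum $\tilde B_e$ of the rounded terms therefore satisfies $\|B_e-\tilde B_e\|\le n+2\le 2n$. We record the number of vectors, the block of each, and the entries of each $n^6\tilde u$. □

### 3.3 Encoding and decoding

The vectors $(\mathbf 1_e,\ f(S\cup e),\ B_e)$, for $e\in\mathcal P'$, lie in a space of dimension at most $D+1$. Let $e_1,\dots,e_s$ index a spanner of them, so that $s\le D+1\le n^2$. The *code* of $w$ has two parts.

(A) The set $S$, the block orders, the integers $f(S)$ and $f(S\cup\{i\})$ for $i\notin S$, and the triples $\big(e_l,\ f(S\cup e_l),\ \tilde B_{e_l}\big)$ for $l=1,\dots,s$.

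(B) The weights of the pairs that meet $S$.

For each $e\in\mathcal P'$, part (A) determines the number

$$
\begin{aligned}
\hat f(e):=\min_{\lambda\in[-1,1]^s}\quad&\sum_l\lambda_l\,f(S\cup e_l)\\
\text{s.t.}\quad&\sum_l\lambda_l\mathbf 1_{e_l}=\mathbf 1_e,\qquad \sum_l\lambda_l\tilde B_{e_l}\succeq-2n^3I .
\end{aligned}
\tag{5}
$$

Neither $R$ nor the coefficients of the model appear in (5).

**Proposition 3.3.1.** *For every $e\in\mathcal P'$,*
$$f(S\cup e)-10/n\le\hat f(e)\le f(S\cup e).$$
*Consequently, the code determines $w$.*

*Proof.* By Lemma 3.2.2, every $\lambda\in[-1,1]^s$ satisfies

$$
\Big\|\sum_l\lambda_l\big(B_{e_l}-\tilde B_{e_l}\big)\Big\|\le2n^3. \tag{6}
$$

Take the coefficients that express $(\mathbf 1_e,f(S\cup e),B_e)$ in terms of the spanner. They are feasible in (5), by (6) and $B_e\succeq0$, and their objective value is $f(S\cup e)$. This proves the upper bound.

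Now let $\lambda$ be any feasible point of (5), and put $\Lambda:=4n^3$. By (6), $\sum_l\lambda_lB_{e_l}+\Lambda I\succeq0$. Multiply on both sides by $R^{1/2}$, and expand $R$ using (4). This gives

$$
\sum_{l=1}^s\lambda_lY_{S\cup e_l}+\Lambda\sum_{t=1}^kY_{S_t}+\Lambda\delta\sum_{l=1}^{s_0}Y_{T_l}\succeq0. \tag{7}
$$

We apply Lemma 3.1.1 to the coefficients $\mu$ in (7). Summing the coordinates of the equation in (5) shows that $\sum_l\lambda_l=1$. Hence $\sum_l\lambda_l\mathbf 1_{S\cup e_l}=\mathbf 1_{S\cup e}$, and

$$
h=1+\Lambda k+\Lambda\delta s_0,\qquad
x=\mathbf 1_{S\cup e}+\Lambda\sum_t\mathbf 1_{S_t}+\Lambda\delta\sum_l\mathbf 1_{T_l}\in[0,h]^n .
$$

Also, $\sum_Z|\mu_Z|\le n^2+2n^4+1\le3n^4$, so the error term of the lemma is at most $9/n$.

Choose an ordering $\pi$ that has $S_1,\dots,S_k$ and $S\cup e$ as prefixes. Since $F_w(x)\ge\ell_\pi(x)$, the lemma yields

$$
\sum_l\lambda_lf(S\cup e_l)+\Lambda\sum_tf(S_t)+\Lambda\delta\sum_lf(T_l)\ \ge\ \ell_\pi(x)-\frac9n .
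$$

Expand $\ell_\pi(x)$ by linearity. By Lemma 2.2.1(a), the terms for $S_1,\dots,S_k$ cancel, and

$$
\sum_l\lambda_lf(S\cup e_l)\ \ge\ f(S\cup e)-\Lambda\delta\sum_{l=1}^{s_0}\big(f(T_l)-\ell_\pi(\mathbf 1_{T_l})\big)-\frac9n .
$$

By Lemma 2.2.1(b), the middle term on the right is at most $4n^3\cdot n^{-9}\cdot\frac{n^2}2\cdot\frac{n^3}2=\frac1n$ in absolute value. This proves the lower bound.

Since $f(S\cup e)$ is an integer and $n\ge11$, it equals $\lceil\hat f(e)\rceil$. Equation (3) then recovers $w_e$ for every $e\in\mathcal P'$. Part (B) supplies the other weights. □

**Theorem 3.3.1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge11$, and let $W\subseteq\{0,1,\dots,n\}$ have $q\ge2$ elements. For all but a fraction at most $q^{-m/4}$ of the vectors $w\in W^{\mathcal P}$, every $n^{-5}$-accurate semidefinite model of $F_w$ has size greater than*

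$$
c\,\frac{m}{\sqrt\Delta}\,\sqrt{\frac{\log q}{\log n}}. \tag{8}
$$

*Proof.* Let $D$ be the number in (8), with $c\le1/2$. Then $D\le m\le n^2/2$. If $D<n$, no model has size at most $D$. Otherwise, every $w$ with an accurate model of size at most $D$ has a code. By Proposition 3.3.1, different vectors have different codes.

Part (A) is a list of $O(D\theta)=O(D^2\Delta/m)$ integers of absolute value at most $n^{11}$. It thus takes at most

$$n^{C_0D^2\Delta/m}=q^{C_0c^2m}$$

values, for an absolute constant $C_0$. Given part (A), part (B) takes at most $q^{m/2}$ values, by Lemma 3.2.1. Choose $c$ with $C_0c^2\le1/4$. Then at most $q^{3m/4}$ of the $q^m$ vectors have a code. □

Some accuracy requirement is necessary. Up to a linear term, $2F_w$ equals $\sum w_{ij}|x_i-x_j|$. Graph sparsification approximates this sum within a factor $1\pm\eta$ using $O(n/\eta^2)$ pairs (Batson et al., 2012). We have not optimized the exponent in $n^{-5}$.

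## 4 Extending the Bound to Other Cones

One might try to design a cone specifically for ranking. If the cone may depend on $w$, the question is trivial, since the epigraph of $F_w$ is itself a cone. We therefore fix the cone first and let only $\mathcal M$ depend on $w$, as when a solver is given its input.

A general cone has no notion of sparsity. We replace the sparse vectors of Section 3 by low-rank derivatives with respect to $w$.

Call an exact model *regular* if the infimum in (2) is always attained, and either $\mathcal K$ is polyhedral or $\mathcal M$ contains a point with $Y$ in the interior of $\mathcal K$. Every exact LP model is regular. The next lemma is the standard factorization of Yannakakis (1991) and Gouveia, Parrilo and Thomas (2013). We write $\mathcal K^*$ for the dual cone.

**Lemma 4.0.1.** *If $F_w$ has a regular exact model over $\mathcal K$, then there are $a_\pi\in\mathcal K^*$ and $b_Z\in\mathcal K$ such that*

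$$
F_w(\mathbf 1_Z)-\ell_\pi(\mathbf 1_Z)=\langle a_\pi,b_Z\rangle\qquad\text{for all }\pi\text{ and }Z. \tag{9}
$$

*Proof.* The minimum of $\tau-\ell_\pi(x)$ over the feasible set of the model is zero. By conic duality, there is $a_\pi\in\mathcal K^*$ such that $\tau-\ell_\pi(x)-\langle a_\pi,Y\rangle$ is nonnegative on all of $\mathcal M$. This affine function must be constant on $\mathcal M$, and evaluating it at a minimizer shows that the constant is zero. Let $b_Z$ be an optimal $Y$ for $x=\mathbf 1_Z$. □

Let $\mathcal W$ be the set of positive $w\in\mathbb R^{\mathcal P}$ that admit a factorization (9). We use the following standard facts (van den Dries, 1998).

- Sets defined from semialgebraic sets by real quantifiers are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on an open set is continuously differentiable on a dense open subset.
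- A semialgebraic set with empty interior has Lebesgue measure zero.

In particular, $\mathcal W$ is semialgebraic whenever $\mathcal K$ is.

Define $\chi_Z\in\{0,1\}^{\mathcal P}$ by $F_w(\mathbf 1_Z)=\langle\chi_Z,w\rangle$. The next lemma turns an open set of factorizations into a statement of linear algebra.

**Lemma 4.0.2.** *Suppose that $\mathcal K\subseteq\mathbb R^r$ is semialgebraic and $\mathcal W$ has nonempty interior. Then there are $s\le n+r+1$ sets $T_l$, linear maps $J_l:\mathbb R^{\mathcal P}\to\mathbb R^r$, scalars $\lambda_{Z,l}$ and vectors $a_\pi\in\mathbb R^r$ such that*

$$
\chi_Z=\sum_{l=1}^s\lambda_{Z,l}\big(\chi_{T_l}-J_l^Ta_\pi\big)\qquad\text{whenever }Z\text{ is a prefix of }\pi. \tag{10}
$$

*Proof.* On some nonempty open subset of $\mathcal W$, choose the factors $a_\pi(w)$ and $b_Z(w)$ to be continuously differentiable. Consider the vectors

$$c_Z(w):=\big(\mathbf 1_Z,\ \langle\chi_Z,w\rangle,\ b_Z(w)\big)\in\mathbb R^{n+1+r}.$$

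Choose a point $w^0$ of the open set at which their span has the largest dimension, and let $c_{T_1},\dots,c_{T_s}$ be a basis there. These vectors remain a basis near $w^0$. Hence

$$c_Z(w)=\sum_l\lambda_{Z,l}(w)\,c_{T_l}(w),$$

with differentiable coefficients. Let $J_l$ be the Jacobian of $b_{T_l}$ at $w^0$. All quantities below are evaluated at $w^0$.

Fix $Z$ and write $\lambda_l=\lambda_{Z,l}$. Let a dot denote the derivative in a direction $v\in\mathbb R^{\mathcal P}$. Differentiating the three components gives

$$
\begin{aligned}
0&=\sum_l\dot\lambda_l\mathbf 1_{T_l},\\
\langle\chi_Z,v\rangle&=\sum_l\dot\lambda_l\langle\chi_{T_l},w^0\rangle+\sum_l\lambda_l\langle\chi_{T_l},v\rangle,\\
\dot b_Z&=\sum_l\dot\lambda_lb_{T_l}+\sum_l\lambda_lJ_lv .
\end{aligned}
\tag{11}
$$

Suppose that $Z$ is a prefix of $\pi$. The function $w\mapsto\langle a_\pi(w^0),b_Z(w)\rangle$ is nonnegative and vanishes at $w^0$. Therefore $\langle a_\pi,\dot b_Z\rangle=0$.

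Take the inner product of the third line of (11) with $a_\pi$, and use (9). The terms containing $\ell_\pi$ cancel by the first line, leaving

$$
0=\sum_l\dot\lambda_l\langle\chi_{T_l},w^0\rangle+\sum_l\lambda_l\langle J_l^Ta_\pi,v\rangle .
$$

Subtract this from the second line of (11). Since $v$ is arbitrary, (10) follows. □

**Theorem 4.0.1.** *Let $\mathcal K\subseteq\mathbb R^r$ be a closed convex semialgebraic cone with*

$$n+r<\frac{m}{4\sqrt\Delta}.$$

*Then the positive weight vectors $w$ for which $F_w$ has a regular exact model over $\mathcal K$ form a set of Lebesgue measure zero.*

*Proof.* By Lemma 4.0.1, it suffices to show that $\mathcal W$ has empty interior. Suppose otherwise, and take the objects of Lemma 4.0.2. Put

$$D:=n+r,\qquad \theta:=4D\Delta/m\ge8,\qquad M_Z:=\sum_l\lambda_{Z,l}J_l^T.$$

By (10), $M_Z(a_\pi-a_{\pi'})=0$ whenever $Z$ is a prefix of both $\pi$ and $\pi'$.

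For a list $L$ of distinct points, define

$$V(L):=\operatorname{span}\{a_\pi-a_{\pi'}:\ \pi\text{ and }\pi'\text{ begin with }L\}.$$

Extending the list can only shrink this space. Start with the empty list. As long as some pair of $\mathcal P$ is disjoint from $L$ and appending it lowers $\dim V(L)$ by more than $\theta$, append it. There are at most $r/\theta\le m/(4\Delta)$ steps.

Let $L$ be the final list, $S$ its set of points, and $V:=V(L)$. As before, the set $\mathcal P'$ of pairs disjoint from $S$ has at least $m/2$ members.

For $e\in\mathcal P'$, the map $M_{S\cup e}$ vanishes on $V(L,e)$, which has codimension at most $\theta$ in $V$. Its restriction to $V$ thus has rank at most $\theta$. All these restrictions lie in the span of the $s$ maps $J_l^T|_V$, so at most $s$ of them span the rest. Let $U\subseteq\mathbb R^{\mathcal P}$ be the sum of the images of those spanning restrictions. Then

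$$\dim U\le s\theta,\qquad M_{S\cup e}V\subseteq U\quad\text{for all }e\in\mathcal P'.$$

Fix an ordering $\pi_0$ that begins with $L$. Given $e\in\mathcal P'$, choose $\pi$ beginning with $L,e$. By (10),

$$
\chi_{S\cup e}=\sum_l\lambda_{S\cup e,l}\big(\chi_{T_l}-J_l^Ta_{\pi_0}\big)-M_{S\cup e}(a_\pi-a_{\pi_0}).
$$

The last term lies in $U$. Hence the vectors $\chi_{S\cup e}$, for $e\in\mathcal P'$, lie in one space of dimension at most $s+s\theta$.

Adjoin to this space $\chi_S$ and the vectors $\chi_{S\cup\{i\}}$, at most $n+1$ vectors in all. By (3), the enlarged space contains the unit vector of every $e\in\mathcal P'$. Therefore

$$
\frac m2\le s+s\theta+n+1\le(D+1)(\theta+2)\le\frac{3D}2\cdot\frac{5\theta}4=\frac{15D^2\Delta}{2m}.
$$

This gives $D\ge m/\sqrt{15\Delta}$, contrary to the hypothesis. □

A countable union of null sets is null. The conclusion therefore holds simultaneously for any countable collection of such cones. One example is the collection of all products of orthants, second-order cones, semidefinite cones, copositive cones and power cones with rational exponents.

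## 5 Applications

### 5.1 The ranking LP

We begin with upper bounds for comparison. Part (a) adapts the construction of Goemans (2015); see also Kaibel and Pashkovich (2013). Part (b) adds the classical decomposition of a graph into complete bipartite graphs (Lupanov, 1956).

**Proposition 5.1.1.** *The function $F_w$ has an exact LP model of size*

*(a) $O(n\log n)$, if $\mathcal P=X^+\times X^-$ and all weights are equal;*

*(b) $O(n^2\log\log n/\log n)$, for any $\mathcal P$, if all weights lie in $\{0,1,2\}$.*

*Proof.* (a) Fix sorting networks with $O(k\log k)$ comparators on $k$ inputs (Ajtai et al., 1983). Replace a comparator with inputs $u,v$ by outputs $u',v'$ subject to

$$u'+v'=u+v,\qquad v'\ge u,\qquad v'\ge v.$$

Write $x\to z$ if $z$ is nondecreasing and is a possible output of the relaxed network on input $x$. The sorted version of $x$ is one such $z$. At every comparator, $(u,v)$ is a convex combination of $(u',v')$ and $(v',u')$. Hence $x\to z$ implies that $x$ is a convex combination of permutations of $z$.

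The function $\Gamma(z):=\sum_{k<l}|z_k-z_l|$ is convex and symmetric, and it is linear on nondecreasing vectors. We claim that

$$
\sum_{i,j}|s_i-t_j|=\min\big\{\Gamma(z)-\Gamma(s')-\Gamma(t'):\ s\to s',\ t\to t',\ (s',t')\to z\big\}.
$$

Exact sorting attains the left side. For any feasible point, $\Gamma(z)\ge\Gamma(s',t')$, so the objective is at least $\sum_{i,j}|s'_i-t'_j|$. This sum is convex and symmetric in each of $s'$ and $t'$, so it is at least $\sum_{i,j}|s_i-t_j|$. The claim follows, and $2u^+=|u|+u$ gives (a).

(b) A weight vector with entries in $\{0,1,2\}$ is a sum of two with entries in $\{0,1\}$, so assume the latter. Split the points into groups of size at most $a:=\lfloor\frac12\log_2n\rfloor$, using $\lceil n/a\rceil$ groups. For each group $A$, classify the points $j$ by the set

$$\{i\in A:\ (i,j)\in\mathcal P,\ w_{ij}=1\}.$$

There are at most $\sqrt n$ classes. Cut them into $O(n/a)$ pieces in total, each of size at most $a$. By (a), the pairs between a piece and its common subset of $A$ cost $O(a\log a)$ inequalities. The total is $O((n/a)^2a\log a)$. □

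Our lower bounds concern the loss as a function of the scores. They also apply to the objective of (LPR) as a function of $\alpha$, in spite of the constraint $\alpha\ge0$. Let $p_w(\alpha)$ denote that objective after $\xi$ has been minimized out.

**Corollary 5.1.1.** *Let $|X^+|=|X^-|=n/2$, with $n$ sufficiently large. Suppose that every row of $G-I$ has absolute sum at most $1/4$. Draw the weights independently and uniformly from $\{0,1\}$, or from $\{1,2\}$. With probability at least $1-2^{-n^2/16}$, every semidefinite model that approximates $p_w$ to within $Cn^{-5}/2$ for all $\alpha\ge0$ has a cone of dimension $\Omega(n^{3/2}/\sqrt{\log n})$.*

The condition on $G$ holds for a Gaussian kernel on distinct points whenever the bandwidth is small enough.

*Proof.* Let $H:=\mathrm{Diag}(y)\,G\,\mathrm{Diag}(y)$. By the Neumann series, every row of $H^{-1}-I$ has absolute sum at most $1/3$. For $x\in[0,1]^n$, put

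$$u_i:=\tfrac14+\tfrac12x_i\ \ (i\in X^+),\qquad u_j:=\tfrac34-\tfrac12x_j\ \ (j\in X^-),\qquad\alpha(x):=H^{-1}u.$$

Every entry of $\alpha(x)$ is at least $\frac14-\frac13\cdot\frac34=0$. The corresponding scores are $\sigma=\mathrm{Diag}(y)u$, so $1-\sigma_i+\sigma_j=(x_j-x_i)/2$. Hence

$$F_w(x)=\frac2C\Big(p_w(\alpha(x))-\sum_l\alpha_l(x)\Big).$$

This affine substitution turns the given model into an $n^{-5}$-accurate model of $F_w$ over the same cone. Apply Theorem 3.3.1 with $m=n^2/4$, $\Delta=n/2$ and $q=2$. □

Thus, deleting a random half of the pairs from the equally weighted problem, or doubling their weights, raises the size of the smallest LP by a factor of nearly $\sqrt n$ or more.

### 5.2 Graphic zonotopes

Up to translation, the graphic zonotope with edge weights $w$ is the Minkowski sum of segments

$$\mathcal Z(w):=\sum_{i<j}w_{ij}\,\big[0,\ \mathbf 1_{\{j\}}-\mathbf 1_{\{i\}}\big].$$

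Its extension complexity $\operatorname{xc}(\mathcal Z(w))$ is the least number of inequalities in a linear system whose solution set projects affinely onto it.

**Corollary 5.2.1.** *(a) For all but a fraction $2^{-\Omega(n^2)}$ of the unweighted graphs on $[n]$, the graphic zonotope has extension complexity $\Omega(n^{3/2}/\sqrt{\log n})$. The same holds for weightings of the complete graph by $\{1,2\}$.*

*(b) For almost every positive real weighting $w$ of the complete graph,*
$$\operatorname{xc}(\mathcal Z(w))\ge\tfrac18\,n\sqrt{n-1}-n.$$

*Proof.* Take $\mathcal P=\{(i,j):i<j\}$, so that $m=n(n-1)/2$ and $\Delta=n-1$. The support function of $\mathcal Z(w)$ is $F_w$. By LP duality, an extended formulation with $r$ inequalities gives an exact model of $F_w$ over $\mathbb R^r_+$. Apply Theorem 3.3.1 for (a) and Theorem 4.0.1 for (b). □

Part (b) includes weights arbitrarily close to one. These polytopes have the same normal fan as the permutahedron and lie arbitrarily close to a translate of it. Yet they need $\Omega(n^{3/2})$ inequalities, while the permutahedron needs only $O(n\log n)$.

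## 6 Conclusion

For typical pair weights and balanced classes, the ranking loss has no LP of nearly linear size. With small integer weights, this remains true for second-order cone and semidefinite programs, and when an error of $n^{-5}$ is allowed. With real weights, it remains true for regular exact models over any semialgebraic cone fixed in advance. Both proofs follow a long chain of faces until the formulation has few effective parameters, and only then count.

The bounds concern formulations that reproduce the loss function. They do not bound the time needed to solve a single instance, and we have not shown that they are tight. For weights in $\{0,1\}$, the size of the smallest LP for a typical instance lies between $\Omega(n^{3/2}/\sqrt{\log n})$ and $O(n^2\log\log n/\log n)$. Determining the exponent remains open, as does finding explicit weights in $\{0,1\}$ that attain our lower bound.
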